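# Transition laws for which average reward Markov games have a value in stationary strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-person zero-sum Markov games with finitely many states and actions under the average reward criterion. We give a necessary and sufficient condition on the transition probabilities for both players to have stationary ε-optimal strategies, whatever the rewards. If the condition is violated, then for some rewards the game has no value even in strategies with a finite, deterministically updated memory. Every game without a value in stationary strategies contains one of two configurations, one of which is the Big Match. It follows that a class of one-state transition blocks ensures a value in stationary strategies for all games built from it as soon as it does so for the games with at most two nonabsorbing states.

## 1. Introduction, Notations and two Preliminary Lemmas

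This paper asks for which transition probabilities a finite zero-sum Markov game with average rewards has a value in stationary strategies, regardless of the rewards. A value in general strategies always exists (Mertens and Neyman [14]). A value in stationary strategies need not, as the Big Match shows (Gillette [11], Blackwell and Ferguson [3]).

Two lines of sufficient conditions are known. The first restricts the chain structure. It runs from irreducible chains (Gillette [11], Hoffman and Karp [12]) via unichained ones (Rogers [16], Sobel [17]) to a constant number of subchains (Federgruen [6]). Van der Wal [19], whose paper is our starting point, obtained stationary ε-optimal strategies by successive approximations in the unichain case, and also when the optimality equation has a solution with constant gain. The second line restricts each state separately. It contains perfect information (Gillette [11], Liggett and Lippman [13]), switching control (Filar [7]) and additive transitions (Flesch, Thuijsman and Vrieze [10]).

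For a single given reward function, Filar, Schultz, Thuijsman and Vrieze [8] express the question as a nonlinear program. Akian, Gaubert and Hochart [1] characterize, without reference to the rewards, when the value is independent of the initial state. As far as we know, there is no such characterization for the existence of a value in stationary strategies.

Here we give one. It is stated in section 2 (theorem 1) and proved in sections 3 and 4. In section 5 we show that every failure involves one of two configurations (theorem 2), and we determine all sufficient conditions of the second kind (theorem 3). The idea of testing single states in small games is due to Bordais, Bouyer and Le Roux [5], who used it for reachability objectives.

The state space is $S=\{1,\dots,N\}$. In state $i$ the players $P_1$ and $P_2$ choose actions $k$ and $\ell$ from finite sets $K_i$ and $L_i$. Then $P_2$ pays $r_i(k,\ell)$ to $P_1$, and the next state is $j$ with probability $p(j|i,k,\ell)$. States and past actions are observed. We call $p$ the *transition law*. Rewards are *additive* if $r_i(k,\ell)=a_i(k)+b_i(\ell)$.

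Mixed actions are written $x$ and $y$, and functions of $(k,\ell)$ are extended bilinearly. A pair $(x,y)$ *keeps the system in* $E$ if the next state lies in $E$ with probability one. A policy $f$ for $P_1$, or $h$ for $P_2$, gives a mixed action $f_i$, or $h_i$, for each state. It is identified with a stationary strategy. The transition matrix of a pair of policies is $P(f,h)$, and its irreducible closed sets are its *subchains*. The vector of ones is $e$.

For strategies $\pi,\rho$, let $g(\pi,\rho)$ be the vector of lower limits of the expected average rewards. Define, componentwise,

$$\underline g(f):=\inf_\rho g(f,\rho),\quad \overline g(h):=\sup_\pi g(\pi,h),\quad \underline s:=\sup_f\underline g(f),\quad \overline s:=\inf_h\overline g(h).$$

Always $\underline s\le\overline s$. The game has a *value in stationary strategies* if $\underline s=\overline s$. By lemma 2 i) below, this means that both players have stationary ε-optimal strategies for every $\varepsilon>0$.

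From Markov decision theory (Puterman [15], chapter 9) we use two facts. First, $\underline g(f)=g(f,h)$ for some pure policy $h$. Second, $P(f,h)\underline g(f)\ge\underline g(f)$ for every $h$. Each statement about one player will also be used for the other, with the inequalities reversed.

For $w\in\mathbb R^N$ define the matrices

$$A_i^w(k,\ell):=\sum_j p(j|i,k,\ell)w(j)-w(i).$$

We call $w$ *harmonic* if each matrix game $A_i^w$ has value 0. When a harmonic $w$ is fixed, an *optimal action* in state $i$ means an optimal, possibly mixed, action in $A_i^w$.

The average reward on a subchain is its *gain*. The following facts about a pair $(f,h)$ are elementary.

(1.1) If $P(f,h)v\ge v$, then $v$ is constant on each subchain. If moreover each subchain has gain at least this constant, then $g(f,h)\ge v$.

(1.2) For every vector $u$, the gain of a subchain is the average of $r_i(f_i,h_i)+A_i^u(f_i,h_i)$ under its stationary distribution.

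The first lemma is a form of policy improvement.

**Lemma 1.** Let $v=\underline g(f)$, $v'\ge v$ and $H=\{i\mid v'(i)>v(i)\}$. Let $f'$ agree with $f$ outside $H$. Suppose that $A_i^{v'}(f_i',\ell)\ge0$ for all $i\in H$ and all $\ell$. Suppose also that for pure $h$, each subchain of $P(f',h)$ inside $H$ has gain at least $v'$. Then $\underline g(f')\ge v'$.

**Proof.** Fix a pure $h$ and put $P=P(f',h)$. For $i\notin H$ we have

$$Pv'(i)\ge Pv(i)\ge v(i)=v'(i).$$

Hence $Pv'\ge v'$ on $S$. If $i\notin H$ lies in a subchain, these inequalities are equalities, so the successors of $i$ lie outside $H$. A subchain that is not inside $H$ therefore avoids $H$. It is then a subchain of $P(f,h)$, and its gain is at least $v=v'$. Now apply (1.1). □

**Lemma 2.**

i) For each $\varepsilon>0$ there is an $f$ with $\underline g(f)\ge\underline s-\varepsilon e$.

ii) Let $\underline s$ equal a constant $c$ on a nonempty set $H$. Suppose that for all $i\in H$ and all $\ell$, either $(f_i',\ell)$ keeps the system in $H$ or $A_i^{\underline s}(f_i',\ell)>0$. Then, for some pure $h$, $P(f',h)$ has a subchain inside $H$ with gain at most $c$.

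iii) The vector $\underline s$ is harmonic.

**Proof.** i) Given two policies, use in each state the one with the larger $\underline g$, and the first in case of a tie. By lemma 1 the new policy guarantees the maximum of the two vectors. In this way we can combine $N$ policies, one for each initial state.

ii) Suppose not. Choose $\delta>0$ such that all these subchains have gain at least $c+\delta$, and all positive numbers $A_i^{\underline s}(f_i',\ell)$ are at least $2\delta$. Take $f$ with $v:=\underline g(f)\ge\underline s-\delta e$, and redefine $f'$ as $f$ outside $H$. Put $v'=c+\delta$ on $H$ and $v'=v$ elsewhere.

Let $i\in H$. If $(f_i',\ell)$ keeps the system in $H$, then $A_i^{v'}(f_i',\ell)=0$. Otherwise $A_i^{v'}(f_i',\ell)\ge A_i^{\underline s}(f_i',\ell)-2\delta\ge0$. Lemma 1 gives $\underline s\ge c+\delta$ on $H$, a contradiction.

iii) For each $f$ we have $\min_hP(f,h)\underline s\ge\underline g(f)$. Taking the supremum over $f$ shows that $A_i^{\underline s}$ has a nonnegative value. A positive value would contradict ii) with $H=\{i\}$. □

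## 2. Plateaus and Deadlocks

In this section we formulate the condition on $p$. No rewards occur in it.

The *type* of a matrix $B$ consists of two families of sets: the supports of the mixed actions $x$ with $B(x,\cdot)\ge0$, and the supports of the mixed actions $y$ with $B(\cdot,y)\le0$. Positive multiples of $B$ have the same type as $B$. When entries increase, the first family grows and the second shrinks. Hence

(2.1) if $B\le B'\le B''$, and $B$ and $B''$ have the same type, then $B'$ has that type too.

Let $w$ be harmonic and constant on a nonempty set $D$. For $i\in D$, let $q_i(k,\ell)$ be the probability of leaving $D$. An action $\ell$ is *free* against $x$ if $q_i(x,\ell)=0$. Lowering $w$ on $D$ by $\delta$ changes $A_i^w$ into $A_i^w+\delta q_i$. We call $(w,D)$ a *plateau* if, for each $i\in D$, this matrix has the same type for all $\delta$ in a neighbourhood of 0.

On a plateau, every optimal $x$ has the same support as some $x'$ with

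(2.2) $\qquad A_i^w(x',\ell)\ge\delta q_i(x',\ell)$ for all $\ell$, where $\delta>0$.

Averaging (2.2) over an optimal $y$ shows that every pair of optimal actions keeps the system in $D$.

We need three notions on a plateau.

- A *hold* $(H,f)$ of $P_1$ is a nonempty set $H\subset D$ with optimal actions $f_i$, $i\in H$, such that every free reply keeps the system in $H$.
- A *trap* in this hold is a nonempty set $T\subset H$ with pure actions $\ell_i$, $i\in T$, such that $(f_i,\ell_i)$ keeps the system in $T$.
- A *saddle chain* is a set $R\subset D$ with a pair of pure optimal actions in each of its states, under which $R$ is a subchain. The trap above *carries* it if $R\subset T$ and, for each $i\in R$, the pair in state $i$ has the form $(k,\ell_i)$ with $k\in\operatorname{supp}f_i$.

Holds of $P_2$ and their traps are defined symmetrically. Holds with the same states and supports are identified.

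**Definition.** A plateau is a *deadlock* if one can select a trap in every hold of $P_1$, and a trap in every hold of $P_2$, so that no saddle chain is carried by selected traps of both kinds.

A hold is a commitment of one player, and a trap is an answer of the other. In a deadlock the answers of the two players can be kept apart, which leaves room for rewards that favour whoever answers. Whether a plateau is a deadlock is a finite combinatorial question about the types of the $A_i^w$ and the zero pattern of $p$.

In the following examples $\oplus$ and $\ominus$ are absorbing states with $w=1$ and $w=-1$. The other states form $D$ and have $w=0$. Each matrix entry gives the next state.

**Example 1** (the Big Match).

$$\text{state 1: }\begin{pmatrix}\oplus&\ominus\\1&1\end{pmatrix}.$$

The only hold of $P_1$ uses the second row. The first column is a trap in it. This column is not optimal, so the trap carries no saddle chain, and we have a deadlock.

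**Example 2** (cf. Bewley and Kohlberg [2]).

$$\text{state 1: }\begin{pmatrix}1&2\\2&\oplus\end{pmatrix},\qquad\text{state 2: }\begin{pmatrix}2&1\\1&\ominus\end{pmatrix}.$$

Every hold of $P_1$ has the trap $\{2\}$, and every hold of $P_2$ has the trap $\{1\}$. Again we have a deadlock.

A strategy has *finite memory* if its mixed action depends only on the current state and on a memory variable with finitely many values. This variable is updated by a fixed deterministic rule from its previous value and the last transition $(i,k,\ell,j)$. A value in finite memory strategies is defined like a value in stationary strategies.

Our main result is the following.

**Theorem 1.** For a transition law $p$ the following are equivalent.

i) For all rewards the game has a value in stationary strategies.

ii) For all additive rewards the game has a value in finite memory strategies.

iii) No plateau of $p$ is a deadlock.

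Clearly i) implies ii). Both remaining implications use the next lemma, which combines the answers to all holds into a single policy.

**Lemma 3.** On a plateau, let a nonempty set of states be marked in every hold of $P_1$. Then there are holds $(H_1,f^1),\dots,(H_m,f^m)$, with pairwise disjoint marked sets $T_1,\dots,T_m$, that have the following property. For every hold $(H,f)$ there is an $n$ with

$$H\cap T_n\ne\emptyset,\qquad \operatorname{supp}f_i\subset\operatorname{supp}f_i^n\quad(i\in H\cap T_n).$$

Any actions $\ell_i$ that make $T_n$ a trap in $(H_n,f^n)$ then make $H\cap T_n$ a trap in $(H,f)$.

**Proof.** The union of two holds is a hold, if we average their actions in the common states. So a set that contains a hold contains a largest one, whose states and supports include those of all the others. Let $(H_1,f^1)$ be the largest hold in $D$. Let $(H_{n+1},f^{n+1})$ be the largest hold in $H_n\setminus T_n$, for as long as there is one.

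Given $(H,f)$, take the last $n$ with $H\subset H_n$. Then $H$ meets $T_n$, and the supports of $f$ lie in those of $f^n$. The actions of a trap $T_n$ are free against $f^n$, and hence against $f$. So from $H\cap T_n$ they keep the system in $H$ as well as in $T_n$. □

## 3. The Game has no Value in Stationary Strategies

Throughout this section the rewards are such that $\underline s\ne\overline s$. We first locate a plateau on which each player is at a disadvantage when he commits himself. Then we show that this plateau is a deadlock.

Call a hold $(H,f)$ of $P_1$ *strict* if $A_i^w(f_i,\ell)>0$ whenever $\ell$ is not free. By (2.2), every hold can be made strict without changing its supports.

**Lemma 4.** There are a plateau $(w,D)$ and numbers $c<c'$ with the following property. Inside every strict hold of $P_1$, some pure reply gives a subchain with gain at most $c$. Inside every strict hold of $P_2$, some pure reply gives a subchain with gain at least $c'$.

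**Proof.** Let $0<t<\max_i(\overline s(i)-\underline s(i))$. Extend the game by giving $P_2$ an action "stop" in each state $i$. This action leads to a new absorbing state with reward $\underline s(i)+t$. Let $w^t$ be the restriction to $S$ of the vector $\overline s$ of the extended game. We need three properties of $w^t$.

a) *The vector $w^t$ is harmonic, and $w^t\le\underline s+te$.* Lemma 2 iii), applied to $P_2$ in the extended game, gives

$$\min\{\operatorname{val}A_i^{w^t},\ \underline s(i)+t-w^t(i)\}=0.$$

This proves the inequality. It also gives $\operatorname{val}A_i^{w^t}=0$ where the inequality is strict. In the other states $A_i^{w^t}\le A_i^{\underline s}$, so the value is 0 there too.

b) *We have $w^t\ge\underline s$.* Extend $\underline g(f)$ to the new states by their rewards. By (1.1), $f$ guarantees this vector against every pure policy of the extended game.

c) *The set $M_t:=\{i\mid w^t(i)=\underline s(i)+t\}$ is not empty.* Otherwise $P_2$ has a policy $h$ in the extended game such that $v:=\overline g(h)$ satisfies $v(i)<\underline s(i)+t$ for all $i\in S$. Since $A_i^v(\cdot,h_i)\le0$, the policy $h$ nowhere stops with probability one. Let $h'$ be $h$ conditioned on not stopping. Then $A_i^v(k,h_i')\le0$ for all $k$, with strict inequality if $h_i$ stops with positive probability.

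So every subchain of $P(f,h')$ is a subchain of $P(f,h)$ with the same gain. By (1.1) we get $\overline s\le v$ in the original game. This contradicts the choice of $t$.

Now take a sequence of numbers $t$ tending to 0 along which $M_t$ is a fixed set $M$, and each $A_i^{w^t}$ has a fixed type. Let $t'$ and $t$ belong to this sequence. On $M$ we have $w^{t'}-w^t=t'-t$. Outside $M$ we have

$$w^{t'}-w^t\le w^{t'}-\underline s<t'-t,$$

provided $t$ is small enough for the given $t'$. Hence we can choose $t_1>t_2>t_3$ such that both $w^{t_1}-w^{t_2}$ and $w^{t_2}-w^{t_3}$ are maximal exactly on $M$.

Put $w:=w^{t_2}$, and let $m_i(k,\ell)$ be the probability of leaving $M$. For some $\kappa>0$ and all $i\in M$,

$$A_i^{w^{t_1}}\le A_i^w-\kappa m_i\le A_i^w+\kappa m_i\le A_i^{w^{t_3}}.$$

By (2.1), the type of $A_i^w+\delta m_i$ is constant for $|\delta|\le\kappa$.

Let $D$ be the set of states where $w$ attains its maximum over $M$. There are $\gamma,\Gamma>0$ with $A_i^w\le-\gamma q_i+\Gamma m_i$ for all $i\in D$. For $|\delta|\le\theta\gamma$ this gives

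$$(1+\theta)A_i^w-\theta\Gamma m_i\ \le\ A_i^w+\delta q_i\ \le\ (1-\theta)A_i^w+\theta\Gamma m_i.$$

For small $\theta>0$, both outer matrices have the type of $A_i^w$. So $(w,D)$ is a plateau.

Let $c'$ be the value of $w$ on $D$, and put $c:=c'-t_2$. On $D$ we have $\underline s=c$ and, by a), $A_i^{\underline s}\ge A_i^w$. The assertion for $P_1$ thus follows from lemma 2 ii). The assertion for $P_2$ follows from the same lemma, applied to $P_2$ in the extended game with $t=t_2$. □

The next lemma is proved by the vanishing discount argument that is known from the theory of easy initial states (cf. Thuijsman and Vrieze [18]).

**Lemma 5.** Let $(H,f)$ be a hold of $P_1$ on this plateau. Let $\hat X_i$ be the set of optimal actions with support in $\operatorname{supp}f_i$. There are a nonempty set $T\subset H$, mixed actions $y_i$ and a vector $u$ such that, for all $i\in T$ and $x\in\hat X_i$, the pair $(x,y_i)$ keeps the system in $T$ and

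(3.1) $\qquad r_i(x,y_i)+A_i^u(x,y_i)\le c.$

**Proof.** We may assume that the hold is strict. Restrict $P_1$ to the polytopes $\hat X_i$, and $P_2$ to mixtures of actions that are free against $f_i$. This defines a game on $H$. For $\lambda>0$, the contraction principle gives a solution $u^\lambda$ of

$$\lambda u^\lambda(i)=\max_x\min_y\,[r_i(x,y)+A_i^{u^\lambda}(x,y)],\qquad i\in H.$$

Suppose that $\lambda u^\lambda(i)>c$ for all $i\in H$. Mixing the maximizing actions with a small amount of $f$ gives a strict hold. By (1.2), all subchains inside this hold have gain above $c$, contrary to lemma 4. So $\lambda\min_iu^\lambda(i)\le c$.

Put $z^\lambda:=u^\lambda-\min_iu^\lambda(i)\,e$, and let $y_i^\lambda$ be a minimax action of $P_2$. For all $x\in\hat X_i$,

$$r_i(x,y_i^\lambda)+\sum_{j\in H}p(j|i,x,y_i^\lambda)z^\lambda(j)\le(1+\lambda)z^\lambda(i)+c.$$

Let $\lambda\to0$ along a sequence on which $y_i^\lambda\to y_i$ and $z^\lambda\to z\in[0,\infty]^H$. The set $T$ on which $z$ is finite is not empty. For $i\in T$ the right-hand side stays bounded, and the terms of the sum are nonnegative. Hence $(x,y_i)$ keeps the system in $T$, and (3.1) holds for any $u$ that equals $z$ on $T$. □

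**Proof that iii) implies i) in theorem 1.** We show that the plateau of lemma 4 is a deadlock.

Mark the sets of lemma 5 and apply lemma 3. Let $T$ be the union of the $T_n$. For $i\in T_n$, take $\hat X_i$, $y_i$ and $u(i)$ from the hold $(H_n,f^n)$, and put $u=0$ outside $T$. Then (3.1) holds throughout $T$. From the holds of $P_2$ we obtain in the same way a set $T'$, polytopes $\hat Y_i$, mixed actions $x_i$ and a vector $u'$ with

(3.2) $\qquad r_i(x_i,y)+A_i^{u'}(x_i,y)\ge c'\qquad(i\in T',\ y\in\hat Y_i).$

Define $Z:=\{i\in T\cap T'\mid x_i\in\hat X_i,\ y_i\in\hat Y_i\}$. We choose pure actions $k_i\in\operatorname{supp}x_i$ for $i\in T'$, and $\ell_i\in\operatorname{supp}y_i$ for $i\in T$, subject to two requirements.

- For $i\in Z$ we require $A_i^{u'-u}(k_i,\ell_i)>0$. This is possible because (3.1) and (3.2) give $A_i^{u'-u}(x_i,y_i)\ge c'-c$.
- For $i\in(T\cap T')\setminus Z$ we require $k_i\notin\hat X_i$ or $\ell_i\notin\hat Y_i$. This is possible because these sets are convex.

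In each hold of $P_1$ select the trap $H\cap T_n$ of lemma 3, with the actions $\ell_i$. Do the same for $P_2$ with the actions $k_i$.

Suppose that a saddle chain $R$ is carried by selected traps of both kinds. Then $R\subset T\cap T'$, and its pairs are the $(k_i,\ell_i)$. Moreover $k_i\in\hat X_i$ and $\ell_i\in\hat Y_i$ on $R$, so $R\subset Z$. Thus $A_i^{u'-u}(k_i,\ell_i)>0$ for all $i\in R$. This is impossible in a state where $u'-u$ attains its maximum over $R$. □

So every gap between $\underline s$ and $\overline s$ can be traced to a deadlock.

## 4. The Transition Law has a Deadlock

We now construct rewards that turn a deadlock into a gap. With a view to section 5, the construction is given in a somewhat more general setting.

Let $w$ be harmonic and zero on a nonempty set $D$, which need not be a plateau. For $\delta>0$ and $i\in D$, call $x$ *δ-safe* if $(A_i^w+\delta q_i)(x,\cdot)\ge0$. Call $y$ δ-safe if $(A_i^w-\delta q_i)(\cdot,y)\le0$. A *δ-hold* is defined like a hold, with δ-safe actions in place of optimal ones.

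Let $T,T'\subset D$. Suppose we are given a set $\hat K_i\subset K_i$ and an action $\ell_i$ for each $i\in T$, and a set $\hat L_i\subset L_i$ and an action $k_i$ for each $i\in T'$. Let $\hat X_i$ and $\hat Y_i$ be the sets of optimal actions with supports in $\hat K_i$ and $\hat L_i$.

**Lemma 6.** Suppose that the following hold for some $\delta>0$.

a) Every δ-hold $(H,f)$ of $P_1$ has a trap inside $T$, with the actions $\ell_i$, on which $\operatorname{supp}f_i\subset\hat K_i$.

b) The same holds for $P_2$, with $T'$, $k_i$ and $\hat L_i$.

c) No nonempty subset of $Z:=\{i\in T\cap T'\mid k_i\in\hat X_i,\ \ell_i\in\hat Y_i\}$ is closed under the pairs $(k_i,\ell_i)$.

Then there are additive rewards and an $\eta>0$ such that, for all finite memory strategies $\pi_0,\rho_0$ and all $i\in D$,

$$\inf_\rho g(\pi_0,\rho)(i)\le-\eta,\qquad\sup_\pi g(\pi,\rho_0)(i)\ge\eta.$$

**Proof.** By c), the expected time to leave $Z$ under the pairs $(k_i,\ell_i)$ is finite. Let $-\varphi(i)$ be this time, with $\varphi=0$ outside $Z$. Then $A_i^\varphi(k_i,\ell_i)=1$ for $i\in Z$. Put $B:=1+\max_i|\varphi(i)|$, and define the rewards as follows.

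- For $i\in Z$, put $r_i(k,\ell):=A_i^\varphi(k,\ell_i)-A_i^\varphi(k_i,\ell)$.
- For $i\in T\cap T'$ with $k_i\notin\hat X_i$, let $r_i$ depend on $k$ only, be equal to $B$ at $k_i$, and be at most $-B$ on $\hat X_i$. This is possible because the weight of $k_i$ is bounded away from 1 on $\hat X_i$.
- In the other states of $(T\cap T')\setminus Z$ we have $\ell_i\notin\hat Y_i$. Let $r_i$ depend on $\ell$ only, be equal to $-B$ at $\ell_i$, and be at least $B$ on $\hat Y_i$.
- Put $r_i:=-B$ on $T\setminus T'$, and $r_i:=B$ on $T'\setminus T$.
- In all other states of $S$, put $r_i:=w(i)$.

These rewards are additive, and they satisfy

(4.1) $\qquad r_i(x,\ell_i)-A_i^\varphi(x,\ell_i)\le-1\qquad(i\in T,\ x\in\hat X_i),$

(4.2) $\qquad r_i(k_i,y)+A_i^\varphi(k_i,y)\ge1\qquad(i\in T',\ y\in\hat Y_i).$

As $\eta\downarrow0$, the compact set of η-safe actions with support in $\hat K_i$ decreases to $\hat X_i$. So we can fix $0<\eta\le\min\{\delta,\frac12\}$ such that (4.1) holds for all these actions with $-\frac12$ on the right. We also require the corresponding statement for (4.2).

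We prove the assertion for $P_1$; the other is symmetric. A finite memory strategy is a policy $f$ on the set of pairs $(i,\mu)$ of a state and a memory value, and $P_2$ knows $\mu$. Let $v=\underline g(f)$ on this set, and regard $w$ and $\varphi$ as functions on it. Let $\alpha$ be the maximum of $v$ over the pairs with $i\in D$. We must show that $\alpha\le-\eta$.

First we show that

(4.3) $\qquad v\le w+\max\{\alpha,0\}e.$

Suppose that the maximum of $v-w$ exceeds $\alpha$. Then it is attained only outside $D$. Let $P_2$ use optimal actions of the $A_i^w$. For the resulting chain $Pw\le w$ and $Pv\ge v$, so the set of maximizers is closed. On a subchain inside this set, $w$ is constant and equal to the gain. Hence $v\le w$ there, which proves (4.3).

Now suppose $\alpha>-\eta$, and let $M$ be the set of pairs with $i\in D$ and $v(i,\mu)=\alpha$. By (4.3), $v\le w+(\alpha+\eta)e$. So for $(i,\mu)\in M$ and all $\ell$,

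$$0\le A^v_{i,\mu}(f_{i,\mu},\ell)\le A_i^w(f_{i,\mu},\ell)+\eta\,q_i(f_{i,\mu},\ell).$$

Thus $f_{i,\mu}$ is η-safe. The first inequality also shows that every free reply keeps the system in $M$.

Project $M$ onto $D$, and in each state average the actions $f_{i,\mu}$ with $(i,\mu)\in M$. The result is a δ-hold. Let $R$ be its trap from a). The set $\{(i,\mu)\in M\mid i\in R\}$ is closed under $f$ and the replies $\ell_i$. By (1.2) and the choice of $\eta$, a subchain inside it has gain at most $-\frac12$. So $\alpha\le-\frac12\le-\eta$, a contradiction. □

**Proof that ii) implies iii)in theorem 1.** Let $(w,D)$ be a deadlock. After subtracting a constant we may assume that $w=0$ on $D$.

Mark the selected traps and apply lemma 3. Let $T$ be the union of the $T_n$. For $i\in T_n$, put $\hat K_i:=\operatorname{supp}f_i^n$ and let $\ell_i$ be the action of the trap. Define $T'$, $\hat L_i$ and $k_i$ in the same way from the holds of $P_2$.

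Since $(w,D)$ is a plateau, for small $\delta$ every δ-hold has the supports of a hold. So a) and b) follow from lemma 3.

If c) fails, then $Z$ contains a saddle chain with the pairs $(k_i,\ell_i)$. It meets some $T_n$ and cannot leave it, so it is carried by that trap. In the same way it is carried by a selected trap of the other kind, which is excluded. Hence lemma 6 applies, and ii) fails. □

This completes the proof of theorem 1.

## 5. The two Obstructions and Conditions on single States

In this section we show that every deadlock contains the pattern of example 1 or of example 2. From this we derive the exact condition on single states.

An action in a matrix game $A$ with value 0 is *essential* if some optimal mixed action uses it. Write $K^*$ and $L^*$ for the sets of essential actions. By Bohnenblust, Karlin and Shapley [4], there are optimal $x^*,y^*$ with supports $K^*,L^*$ such that

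(5.1) $\qquad A(x^*,\ell)>0\ \ (\ell\notin L^*),\qquad A(k,y^*)<0\ \ (k\notin K^*).$

A *core* of a harmonic vector $w$ is a subchain $C$ under the pairs $(x_i^*,y_i^*)$ of the games $A_i^w$. On a core $w$ is constant, so $A_i^w$ vanishes on $K_i^*\times L_i^*$. Every plateau contains a core.

A core *contains a Big Match* if, in one of its states, some essential action is not itself optimal. In that state $A_i^w$ or its transpose has, up to order, a submatrix with the signs

$$\begin{pmatrix}+&-\\0&0\end{pmatrix}.$$

For $E\subset C$, let $K_i(E)$ be the set of essential actions of $P_1$ that keep the system in $E$ against all essential replies. A nonempty $E$ is a *dominion* of $P_1$ if $K_i(E)\ne\emptyset$ for all $i\in E$. It is *exposed* if there are $i\in E$ and $\ell\notin L_i^*$ with $A_i^w(k,\ell)=0$ for all $k\in K_i(E)$. In that case $P_1$ cannot punish $\ell$ without the risk of leaving $E$. The definitions for $P_2$ are symmetric.

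**Theorem 2.**

i) If a core of some harmonic vector contains a Big Match, then for suitable rewards the game has no value in stationary strategies.

ii) If a game has no value in stationary strategies, then a core of some harmonic vector contains a Big Match, or contains two disjoint exposed dominions, one of each player.

**Proof.** i) Let the Big Match occur in state $i_0$ of the core $C$, and normalize $w$ to be 0 on $C$. We apply lemma 6 with $D=T=T'=C$, $\hat K_i=K_i^*$ and $\hat L_i=L_i^*$. Choose essential pairs $(k_i,\ell_i)$ under which $i_0$ can be reached from every state of $C$. In $i_0$, choose a pair that contains an action which is not optimal. Then c) holds.

For $k\in K_i^*$ we have $A_i^w(k,y_i^*)=q_i(k,y_i^*)=0$. So by (5.1), for small $\delta$ every δ-safe $x$ has its support in $K_i^*$. Then $\ell_i$ is free against $x$, and every δ-hold is itself a trap as required in a). Condition b) follows in the same way.

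ii) By theorem 1 there is a deadlock. Let $C$ be a core inside it, and suppose that $C$ contains no Big Match. Then every subchain inside $C$ under pure essential pairs is a saddle chain.

By (5.1), the free replies to $x_i^*$ are the essential ones, so $(C,x^*)$ is a hold. Its selected trap $T$ has essential actions $\ell_i$ and is a dominion of $P_2$. Similarly, the selected trap $T'$ of $(C,y^*)$ has essential actions $k_i$ and is a dominion of $P_1$.

The set $T\cap T'$ is closed under the pairs $(k_i,\ell_i)$. If it were not empty, it would contain a saddle chain carried by both traps. So the two dominions are disjoint.

Suppose that $T'$ is not exposed. Then $T'$, with the supports $K_i(T')$, is a hold of $P_1$ whose free replies are the essential ones. Let $T''$, with actions $\ell_i''$, be its selected trap. Since $k_i\in K_i(T')$, the set $T''$ is closed under the pairs $(k_i,\ell_i'')$. It therefore contains a saddle chain carried by both $T''$ and $T'$, a contradiction. So $T'$ is exposed, and by symmetry so is $T$. □

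**Corollary 1.** Suppose that $N\le3$, or that no state can be revisited once it has been left. Then the game has a value in stationary strategies for all rewards if and only if no core contains a Big Match.

**Proof.** Two disjoint dominions need a core with at least two states. If both are exposed, then by (5.1) there are also states where $w$ is higher and lower than on the core. Now apply theorem 2. □

The unichain case is also covered. For a harmonic $w$, $P_1$ has pure actions that keep the system where $w$ is maximal, and $P_2$ has pure actions that keep it where $w$ is minimal. Under the unichain assumption $w$ is therefore constant. All actions are then optimal, and neither obstruction can occur.

We turn to conditions on single states. A *block* is a finite array $b(\cdot|k,\ell)$ of probability distributions on a finite set of *outlets*. A game is *built from* a class $\mathcal B$ of blocks if the transitions of each nonabsorbing state arise from a block in $\mathcal B$ by mapping its outlets to states. The maps and the rewards are arbitrary.

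A real function $a$ on the outlets defines the matrix

$$A(k,\ell)=\sum_o b(o|k,\ell)a(o).$$

We call $a$ *flat* if this matrix has value 0 and its essential pairs use only outlets where $a=0$. Two properties of a block matter.

- It is a *Big Match block* if, for some flat $a$, some essential action is not optimal.
- It is *exposed for $P_1$* if there are a flat $a$, a set $E$ of zeros of $a$ and an inessential $\ell$ with the following property. The set $K(E)$ of essential rows that use only outlets in $E$ against all essential columns is not empty, and $A(k,\ell)=0$ for all $k\in K(E)$.

Exposure for $P_2$ is defined symmetrically, with a set $L(E)$ of columns.

**Theorem 3.** For a class $\mathcal B$ of blocks the following are equivalent.

i) Every game built from $\mathcal B$ has a value in stationary strategies.

ii) Every game built from $\mathcal B$ with at most two nonabsorbing states has such a value.

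iii) The class $\mathcal B$ contains no Big Match block, and there is a player for whom no block in $\mathcal B$ is exposed.

**Proof.** Clearly i) implies ii). In a state $i$ of a core, the numbers $w(j)-w(i)$ define a flat function on the outlets. So iii) implies i) by theorem 2 ii). It remains to derive a counterexample to ii) when iii) fails.

Suppose that $\mathcal B$ contains a Big Match block, with flat function $a$. Use it in state 1. Lead the zeros of $a$ back to state 1, and lead every other outlet $o$ to its own absorbing state with $w=a(o)$. With $w(1)=0$ the vector $w$ is harmonic, and the core $\{1\}$ contains a Big Match. By theorem 2 i), statement ii) fails.

Now suppose that $\mathcal B$ contains no Big Match block. Let $a$ be flat for one of its blocks, and let $q(k,\ell)$ be the probability of the outlets where $a\ne0$. Adding $\delta$ to $a$ on these outlets gives the matrix $A+\delta q$. For small $|\delta|$, the actions $x^*$ and $y^*$ remain optimal and still satisfy (5.1). So the new function is flat and has the same essential actions, all of which must be optimal. This has two consequences.

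(5.2) The type of $A+\delta q$ is constant for small $|\delta|$.

(5.3) If $A(k,\ell)=0$ and one of $k,\ell$ is essential, then $q(k,\ell)=0$.

Let one block be exposed for $P_1$ with data $a,E$, and let one be exposed for $P_2$ with data $a',E'$. The two blocks may coincide. Use the first in state 1, leading $E$ to state 1 and the other zeros of $a$ to state 2. Use the second in state 2, leading $E'$ to state 2 and the other zeros of $a'$ to state 1. Treat the remaining outlets as before, and put $w(1)=w(2)=0$. By (5.2), $D=\{1,2\}$ is a plateau.

In a hold of $P_1$ that contains state 2, select the trap $\{2\}$ with an action from $L(E')$. Any other hold of $P_1$ consists of state 1 alone, so its support lies in $K(E)$. By (5.3), the inessential action $\ell$ from the definition of exposure is free against it. This action gives a trap that carries no saddle chain, and we select it.

Make the symmetric selections for $P_2$. Traps of the first kind then carry only chains on $\{2\}$, and traps of the second kind carry only chains on $\{1\}$. So the plateau is a deadlock, and ii) fails by theorem 1. □

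The number two in ii) cannot be lowered. Example 2 is built from the single block

$$\begin{pmatrix}o_1&o_2\\o_2&o_3\end{pmatrix}.$$

This is not a Big Match block, because a zero row or column forces $a(o_2)=0$. By theorem 2 ii), every game built from it with one nonabsorbing state has a value in stationary strategies.

**Corollary 2.** A game has a value in stationary strategies if each state $i$ has at least one of the following properties, which may vary from state to state.

a) The transitions are additive: $p(j|i,k,\ell)=p_1(j|i,k)+p_2(j|i,\ell)$.

b) The support of $p(\cdot|i,k,\ell)$ does not depend on the actions.

c) The vectors $p(\cdot|i,k,\ell)$ lie on one line. This is so, for instance, if $i$ has at most two possible successors.

**Proof.** Regard each state as a block with outlet set $S$, and let $a$ be flat. We show that all essential actions are optimal and that $a$ gives no exposure.

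In case a), the matrix has the form $\xi(k)+\zeta(\ell)$. The essential actions are the maximizers of $\xi$ and the minimizers of $\zeta$, and they are optimal. Every entry with exactly one essential action is nonzero, so there is no exposure. In case b), the matrix is zero.

In case c), write the distributions as mixtures of two of them. If both receive positive weight from essential pairs, the matrix is zero. Otherwise all essential pairs have the same distribution, and the matrix does not have entries of both signs. So there is no Big Match. Moreover $K(E)$ is empty or equal to $K^*$, and likewise for $L(E)$. By (5.1) there is no exposure. □

The case where a) holds in every state is due to [10], where even optimal stationary strategies are obtained.

To summarize, the absence of deadlocks is the exact condition on a transition law, and theorem 3 iii) is the exact condition on a class of blocks. Our results concern ε-optimal strategies and rewards that may depend on the actions. We have not characterized the laws that always admit optimal stationary strategies. Nor have we characterized those that always give a value in Markov strategies, which can guarantee more than stationary ones [9].
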